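# Robust Duality for the Misclassification Rate: The Sharp Gap between Primal Worst and Dual Best in Linear Data Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

For support vector machines with a convex loss, robust duality shows that protecting a classifier against data uncertainty costs exactly as much as training it on one least favourable data set. In this paper we determine how much of this principle survives for the misclassification rate itself. For affine classifiers on $\mathbb R^n$, we compare the value $P$ of the robust counterpart with the value $D$ of the optimistic counterpart, in which the mass of a data point may be split among its scenarios. We first show that $P\le (n+2)D$ for all compact convex uncertainty sets, and that the order $n$ is attained under budget uncertainty. Our main result is that, when the uncertainty sets are translates of an $\ell_p$ ball with $1<p\le\infty$, the largest possible ratio $P/D$ has the exact order $n/\log n$. This covers ellipsoidal and interval uncertainty of a common shape. It also gives the exact order of the largest factor by which randomizing over linear classifiers can reduce the adversarial error. Finally, for features with a log-concave density, arbitrary labels and a common compact convex perturbation set containing the origin, we show that robust duality holds within a factor of $12$ in every dimension.

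**Key words.** Robust duality, data classification, misclassification rate, ellipsoidal uncertainty, interval uncertainty, randomized classifiers.

**AMS subject classification.** 90C17, 90C46, 90C47, 52A35, 68T05

## 1 Introduction

Duality is the standard way of certifying that a solution cannot be improved. Under data uncertainty, the simplest certificate is a single scenario that is already as costly as the whole uncertainty set. Beck and Ben-Tal [2] showed that such a scenario exists for a large class of convex programs, a principle known as *primal worst equals dual best*. Li, Jeyakumar and Lee [12] characterized the principle within conjugate duality and established it for support vector machines under scenario uncertainty. Later developments of the convex theory can be found in [9, 17]. The convex loss of a support vector machine is, however, only a surrogate for the number of misclassified points. In this paper we examine robust duality for that number.

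Consider $m$ data points in $\mathbb R^n$, repetitions allowed, with labels $w_i\in\{-1,1\}$. The $i$th point is uncertain and belongs to a nonempty compact convex set $\mathcal V_i$. A classifier is a pair $h=(x,\alpha)\in\mathbb R^n\times\mathbb R$. Its loss $e(h;v,w)$ is $1$ if $w(\langle x,v\rangle-\alpha)\le0$, and is $0$ otherwise. The **robust counterpart** has the value

$$P=\min_h\ \frac1m\sum_{i=1}^m\max_{v\in\mathcal V_i}e(h;v,w_i).$$

This is the model of [12, Section 6] with no regularization and with the loss counting the nonzero slack variables. Fixing the scenario before the classifier gives

$$D_1=\max_{v_i\in\mathcal V_i}\ \min_h\ \frac1m\sum_{i=1}^m e(h;v_i,w_i).$$

Different copies of a data point may receive different scenarios. It is therefore natural to let each point be replaced by a Borel probability measure $Q_i$ on $\mathcal V_i$. We call the resulting problem the **optimistic counterpart**. Its value is

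$$D=\max_{Q_1,\dots,Q_m}\ \inf_h\ \frac1m\sum_{i=1}^m\int e(h;v,w_i)\,dQ_i(v).$$

The number $D$ is the limit of $D_1$ when the data are replicated. It is also the infimum of the adversarial error over randomized linear classifiers. Both facts are recalled in Section 2.

For a compact convex set $V=-V$ in $\mathbb R^n$, define

$$\rho(V)=\sup\{P/D:\ \mathcal V_i=v_i+V\text{ for all }i,\ P>0\},$$

where the supremum runs over all finite labelled data sets. We first show that $P\le(n+2)D_1$ always holds. We also show that $\rho(V)\ge\lfloor n/2\rfloor/6$ for a budget uncertainty set of Bertsimas and Sim [4].

Our main result concerns the unit ball $B_p^n$ of $\ell_p^n$. There are absolute constants $c,C>0$ such that, for every $1<p\le\infty$ and all $n\ge n_0(p)$,

$$c\,\frac{n}{\log n}\ \le\ \rho(B_p^n)\ \le\ C\,\frac{n}{\log n}. \tag{1.1}$$

Thus the principle can fail by a factor that is almost linear in the dimension, for the Euclidean ball as well as for the cube. For the cube, there are data sets on which every linear classifier has robust error at least $1/7$, while every perturbed data set can be classified with error $O(\log n/n)$. On the other hand, none of these balls is as bad as the budget set.

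The upper bound in (1.1) is for $D$. For $D_1$ it follows once the data have been replicated sufficiently often. All our lower bounds hold for both $D$ and $D_1$.

As a complement, we show that the dependence on the dimension disappears when the features have a log-concave density, whatever the labels are.

The closest earlier work is on adversarial classification. Meunier et al. [14] proved that $D$ is the value of the game with randomized classifiers. Perdomo and Singer [15] studied optimal attacks on finitely many classifiers. There is no gap when all measurable binary classifiers are allowed [5, 16], or when the decision regions are closed under unions and intersections [11]. For linear classifiers, Gnecco Heredia et al. [11] gave an example with $P/D=4/3$. Dbouk and Shanbhag [8] showed that a mixture of $M$ classifiers improves on its best member by a factor of at most $M$. To our knowledge, the growth of the ratio with the dimension has not been determined before for any of the sets in (1.1).

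The upper bound in (1.1) uses dual certificates of random samples of the data. Each certificate yields a perturbation that is nearly optimal against a polynomially small fraction of a given mixture of classifiers. We then use the geometry of the ball to merge these perturbations into one. The sampling step goes back to Clarkson [7] and to Calafiore and Campi [6]. Berman and Karpinski [3] gained a logarithm in another setting from samples that avoid a small set of bad constraints.

The paper is organized as follows. Section 2 collects preliminaries. Section 3 treats general convex uncertainty. Section 4 proves the upper bound in (1.1), and Section 5 proves that it is sharp. Section 6 deals with log-concave data. The appendix contains two auxiliary proofs.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\#S$ for the cardinality of $S$, $[m]=\{1,\dots,m\}$, and $\sigma_V(x)=\max_{u\in V}\langle u,x\rangle$. Logarithms are natural. Whenever a classifier $h$ is under discussion, $x$ denotes its first component. A classifier is *robustly correct* on $i$ if it has zero loss on all of $\mathcal V_i$. A set $G\subseteq[m]$ is *separable* if some classifier is robustly correct on every $i\in G$.

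**Lemma 2.1.** *(cf. [14, Theorem 1]) With $\pi$ ranging over the finitely supported probability measures on classifiers,*

$$D=\inf_\pi\ \frac1m\sum_{i=1}^m\max_{v\in\mathcal V_i}\pi\{h:e(h;v,w_i)=1\}.$$

*Proof.* The tuples $(Q_1,\dots,Q_m)$ form a weakly compact convex set. The expected loss is affine in this tuple and in $\pi$. It is upper semicontinuous in the tuple, because $\{v:e(h;v,w)=1\}$ is closed. The conclusion follows from Fan's minimax theorem [10]. □

**Remark 2.1.** Repeating every data point $r$ times changes neither $P$ nor $D$. As $r\to\infty$, the value $D_1$ of the repeated data tends to $D$. Indeed, it is at most $D$, and one may draw $r$ independent scenarios from each optimal $Q_i$ and apply the uniform law of large numbers for half-spaces.

The next lemma is a form of the sampling lemma of [6, 7]. A proof is given in the appendix.

**Lemma 2.2.** *Let $K$ be a random closed convex subset of $\mathbb R^d$ taking finitely many values. Suppose that $\Pr\{h\notin K\}\ge\eta>0$ for every $h\in\mathbb R^d$. Then $M$ independent copies of $K$ have a common point with probability at most $(d+1)/(\eta(M+1))$.*

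**Lemma 2.3.** *(cf. [1]) There is $c_0\in(0,1)$ with the following property. For all large $k$, with $K=\lfloor c_0k/\log k\rfloor$, there exist $g_1,\dots,g_{k^2}\in\mathbb R^k$ such that*

$$\tfrac12|a|^2\le\Big|\sum_la_lg_l\Big|^2\le2|a|^2$$

*for every vector $a$ with at most $K$ nonzero entries.*

**Lemma 2.4.** *(Grünbaum's inequality; cf. [13, Lemma 5.12]) Let $\nu$ be a nonzero finite measure on $\mathbb R^n$ with a log-concave density. Every closed half-space containing the centroid of $\nu$ has measure at least $\nu(\mathbb R^n)/\mathrm e$.*

## 3 Robust Duality under Convex Uncertainty

We begin with a bound that holds for arbitrary convex uncertainty sets. Its proof is a standard greedy use of Carathéodory's theorem.

**Theorem 3.1.** *For all nonempty compact convex sets $\mathcal V_i\subseteq\mathbb R^n$,*

$$D_1\le D\le P\le(n+2)D_1.$$

*Proof.* The first two inequalities follow from the definitions. Suppose that $G$ is not separable. By the separation theorem, the origin lies in the convex hull of the compact sets $w_i(\mathcal V_i\times\{-1\})\subseteq\mathbb R^{n+1}$, $i\in G$. Apply Carathéodory's theorem, and use convexity to merge points that come from the same $\mathcal V_i$. We obtain $G'\subseteq G$ with $\#G'\le n+2$, points $v_i\in\mathcal V_i$, and convex weights $\lambda_i$ such that

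$$\sum_{i\in G'}\lambda_iw_i(v_i,-1)=0.$$

Every classifier misclassifies one of these points.

Choose a maximal family of pairwise disjoint sets $G'$ of this kind, and let $r$ be their number. The remaining indices form a separable set, so $P\le(n+2)r/m$. The chosen points show that $D_1\ge r/m$. □

All our lower bounds use the following device. Given $V=-V$, we say that $x\in\mathbb R^n$ *fails* on a vector $v$ if $\langle x,v\rangle\le\sigma_V(x)$.

**Lemma 3.1.** *Let $V=-V$ be compact and convex, let $v_1,\dots,v_m\in\mathbb R^n$, and let $\pi$ be a finitely supported probability measure on $\mathbb R^n$. Suppose that every $x\in\mathbb R^n$ fails on at least $b\ge1$ of the $v_i$, and that*

$$\sum_{i=1}^m\max_{u\in V}\pi\{x:\langle x,v_i-u\rangle\le0\}\le a. \tag{3.1}$$

*Then the $2m$ labelled points $(v_i,1)$ and $(-v_i,-1)$, with translates of $V$ as uncertainty sets, satisfy $P\ge b/(2m)$ and $D\le a/m$. In particular, $\rho(V)\ge b/(2a)$.*

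*Proof.* If $x$ fails on $v_i$, then $(x,\alpha)$ is not robustly correct on $(v_i,1)$ when $\alpha\ge0$, and is not robustly correct on $(-v_i,-1)$ when $\alpha\le0$. This bounds $P$. To bound $D$, apply Lemma 2.1 to the classifiers $(x,0)$ with $x$ drawn from $\pi$. □

We now show that the order $n$ in Theorem 3.1 is attained even when all data points share one symmetric polytope.

**Theorem 3.2.** *(budget uncertainty) Let $n\ge2$, $\Gamma=\lfloor n/2\rfloor$ and*

$$V=\{u\in\mathbb R^n:\|u\|_\infty\le1,\ \|u\|_1\le\Gamma\}.$$

*There are $2n$ labelled points with $P\ge\Gamma/(2n)$ and $D\le3/n$. Hence $\Gamma/6\le\rho(V)\le n+2$.*

*Proof.* Let $v_i=\mathbf 1-(n-\Gamma)e_i$ for $i\in[n]$, where $\mathbf 1$ is the vector of ones and $e_i$ is the $i$th unit vector. Given $x$, let $F$ index its $\Gamma$ largest coordinates and let $u\in V$ be the indicator vector of $F$. For $i\in F$,

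$$\langle x,v_i-u\rangle=\sum_{j\notin F}x_j-(n-\Gamma)x_i\le0 .$$

So $x$ fails on at least $\Gamma$ of the $v_i$.

Let $\pi$ be the law of a uniformly random permutation of the numbers $4n,(4n)^2,\dots,(4n)^n$. Fix $i$ and $u\in V$, and put $H=\{j:u_j\le3/4\}$. Then $\#H\ge n-4\Gamma/3\ge n/3$. If $x_j>x_i$ for some $j\in H$, then

$$\langle x,v_i-u\rangle\ge\tfrac14x_j-(n-\Gamma)x_i>0.$$

Otherwise $x_i$ is the largest coordinate indexed by $H\cup\{i\}$, and this has probability at most $3/n$. Thus (3.1) holds with $a=3$. The conclusion follows from Lemma 3.1 and Theorem 3.1. □

## 4 Robust Duality under $\ell_p$-norm Uncertainty

In this section we prove the upper bound in (1.1), allowing a different radius for each data point. The first step is valid for any symmetric shape. Put

$$\tau=\frac{\log n}{n},\qquad \mu=\tfrac12n^{-1/10}.$$

**Proposition 4.1.** *Let $n\ge2$, let $V=-V$ be compact and convex, and let $\mathcal V_i=v_i+\varepsilon_iV$ with $\varepsilon_i>0$. Suppose that $0<D\le\tau P/4$. Then there exist*

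- *a probability measure $\pi$ on a finite set $\mathcal H$ of classifiers,*
- *a function $t:\mathcal H\to\mathbb R$, and*
- *a random index $G$ with finitely many values, each carrying a point $u_G\in V$ and a set $E_G\subseteq\mathcal H$,*

*such that $d_G(h):=\langle u_G,x\rangle-t(h)$ is nonnegative on $E_G$, and the following statements hold.*

(a) *For all $h,h'\in\mathcal H$, $\Pr_G\{h,h'\in E_G\}\ge\mu$.*

(b) *For all values $G,G'$, all $y\in V$ and all $\beta\in(0,1]$,*

$$\pi\{h\in E_G:\langle y-u_G,x\rangle>\beta d_G(h)\}\le2\tau/\beta, \tag{4.1}$$

$$\pi\{h\in E_G\cap E_{G'}:\langle u_G-u_{G'},x\rangle>\beta d_G(h)\}\le2\tau/\beta. \tag{4.2}$$

(c) *If some $u\in V$ satisfies $\pi\{h:\langle u,x\rangle\ge t(h)\}\ge1/2$, then $P\le1440\,(n+2)D/\log n$.*

*Proof.* Let $\ell_i(h)=w_i(\langle x,v_i\rangle-\alpha)/\varepsilon_i$. As $u$ runs over $V$, the point $v_i-w_i\varepsilon_iu$ runs over $\mathcal V_i$. It is misclassified exactly when $\ell_i(h)\le\langle u,x\rangle$. By Lemma 2.1, there is a measure $\pi$, with finite support $\mathcal H$, such that

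$$\frac1m\sum_{i=1}^m\delta_i\le2D,\qquad\text{where }\ \delta_i=\max_{u\in V}\pi\{h:\ell_i(h)\le\langle u,x\rangle\}.$$

Let $I=\{i:\delta_i\le\tau\}$. At most $2Dm/\tau\le Pm/2$ indices lie outside $I$. So, for every classifier, there are at least $Pm/2$ indices in $I$ on which it is not robustly correct.

**[The threshold $t$].** Put

$$\kappa=\frac{P\log n}{360(n+2)}\le\frac P8 .$$

Let $t(h)$ be the $\lceil\kappa m\rceil$th smallest of the numbers $\ell_i(h)$, $i\in I$. The set $A(h)=\{i\in I:\ell_i(h)<t(h)\}$ has fewer than $\kappa m$ elements. At least $\kappa m$ indices satisfy $\ell_i(h)\le t(h)$. If $u$ is as in (c), the last fact gives $\frac1m\sum_i\delta_i\ge\kappa/2$. Hence $D\ge\kappa/4$, which proves (c).

**[The certificates].** Draw $M=\lceil8(n+2)/P\rceil$ independent uniform indices from $[m]$, and let $G$ be the set of drawn indices that lie in $I$. If $G$ is separable, put $E_G=\emptyset$ and $u_G=0$.

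Suppose that $G$ is not separable. Consider the compact convex set of linear functionals $h\mapsto\sum_{i\in G}\lambda_i\ell_i(h)-\langle u,x\rangle$, where $\lambda$ ranges over convex weights and $u\in V$. It contains zero, since otherwise strict separation would give a classifier that is robustly correct on $G$. So we can fix convex weights $\lambda_i$, depending on $G$, and a point $u_G\in V$ with

$$\sum_{i\in G}\lambda_i\ell_i(h)=\langle u_G,x\rangle\qquad\text{for all }h. \tag{4.3}$$

Put $E_G=\{h\in\mathcal H:G\cap A(h)=\emptyset\}$. For $h\in E_G$ we have $\ell_i(h)\ge t(h)$ for all $i\in G$. Thus $d_G(h)\ge0$ by (4.3).

**[Proof of (a)].** Let $A=A(h)\cup A(h')$. Since $M\le9(n+2)/P$, all the draws avoid $A$ with probability at least

$$(1-2\kappa)^M\ge\exp(-4\kappa M)\ge n^{-1/10}.$$

Given this event, the draws are independent and uniform on $[m]\setminus A$. Associate with $i\in I$ the closed convex set $K_i=\{(x,\alpha):\ell_i(x,\alpha)\ge\sigma_V(x)+1\}$, and with $i\notin I$ the set $\mathbb R^{n+1}$. Every classifier lies outside the drawn set with conditional probability at least $P/2-2\kappa\ge P/4$. By Lemma 2.2, the $M$ drawn sets have a common point with conditional probability at most $1/2$. If they have none, then $G$ is not separable, because a separating classifier could be scaled to lie in all of them. This proves (a).

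**[Proof of (b)].** We may assume that $G$ is not separable. Let $f(h)$ be the total weight $\sum\lambda_i$ of those $i\in G$ with $\ell_i(h)\le\langle y,x\rangle$. Since $G\subseteq I$, the $\pi$-mean of $f$ is at most $\tau$. By Markov's inequality, $f(h)\le\beta/(1+\beta)$ outside a set of measure at most $2\tau/\beta$.

Let $h\in E_G$ lie outside that set. If $\langle y,x\rangle\le t(h)$, then $\langle y-u_G,x\rangle\le0$. Otherwise, (4.3) gives

$$d_G(h)=\sum_{i\in G}\lambda_i(\ell_i(h)-t(h))\ge(1-f(h))\big(\langle y,x\rangle-t(h)\big)\ge\frac{\langle y,x\rangle-t(h)}{1+\beta},$$

that is, $\langle y-u_G,x\rangle\le\beta d_G(h)$. This proves (4.1).

Finally, $\langle u_G-u_{G'},x\rangle>\beta d_G(h)\ge0$ implies that $d_{G'}(h)<d_G(h)$. So (4.2) follows from (4.1), applied to $G'$ with $y=u_G$. □

Each $u_G$ reaches the threshold $t$ on $E_G$, but $E_G$ may have small measure. It remains to produce one point of $V$ that reaches the threshold on half of $\mathcal H$. This is where the shape of $V$ enters.

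**Theorem 4.1.** *Let $1<p\le\infty$. There is $n_0(p)$ such that, whenever $n\ge n_0(p)$ and $\mathcal V_i=v_i+\varepsilon_iB_p^n$ with $\varepsilon_i>0$,*

$$P\le1440\,\frac{n+2}{\log n}\,D.$$

*Proof.* If $D=0$, then $P=0$ by Theorem 3.1. If $D>\tau P/4$, the inequality is clear. So we may apply Proposition 4.1, and it suffices to find $u$ as in (c). Below, $G$ and $G'$ denote independent copies of the random index.

**[The case $1<p<\infty$].** For $u,v\in\mathbb R^{n+1}$, put

$$F(u)=\sum_j|u_j|^p,\qquad J(u,v)=F(u)+F(v)-2F\Big(\frac{u+v}2\Big)\ge0 .$$

By Proposition A.1 in the appendix, there is a constant $C_p>0$, independent of $n$, such that

$$J(v,2u-v)\le C_pJ(u,v). \tag{4.4}$$

Append one coordinate to each $u_G$ so that $F(u_G)=1$, and append a zero coordinate to each $x$. No inner product changes. Moreover, (4.1) holds for every $y\in\mathbb R^{n+1}$ with $F(y)\le1$, since its first $n$ coordinates form a point of $B_p^n$.

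For $h\in\mathcal H$ and a value $G_0$ of the index, let $r(h,G_0)$ be the least $r\ge0$ such that

$$\Pr\nolimits_G\{h\in E_G,\ J(u_G,u_{G_0})>r\}\le\mu/2 .$$

Let $(h^*,G^*)$ minimize $r$. Denote the minimum by $r^*$ and put $v=u_{G^*}$. Fix $h\in\mathcal H$. Applying (a) to $h$ and $h^*$, we get

$$\Pr\nolimits_G\{h\in E_G,\ J(u_G,v)\le r^*\}\ge\mu/2 .$$

For every value of $G$, we also have

$$\Pr\nolimits_{G'}\{h\in E_{G'},\ J(u_{G'},u_G)\ge r^*\}\ge\mu/2 .$$

This follows from (a) if $r^*=0$, and from $r(h,G)\ge r^*$ if $r^*>0$. Call a pair $(G,G')$ *admissible* if $J(u_G,v)\le J(u_G,u_{G'})$. We have shown that

$$\Pr\{(G,G')\text{ is admissible and }h\in E_G\cap E_{G'}\}\ge\mu^2/4\qquad\text{for all }h\in\mathcal H. \tag{4.5}$$

Let $\theta=1/(1+2C_p)$ and $\beta=2\theta/3$. For an admissible pair, define

$$y=(1-\theta)\frac{u_G+u_{G'}}2+\theta(2u_G-v).$$

Note that $F(2u_G-v)=1+J(v,2u_G-v)$. So convexity, (4.4) and the identity $(1-\theta)/2=\theta C_p$ give

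$$F(y)\le(1-\theta)\Big(1-\tfrac12J(u_G,u_{G'})\Big)+\theta\big(1+C_pJ(u_G,v)\big)\le1 .$$

By (4.1) and (4.2), all $h\in E_G\cap E_{G'}$ outside a set of measure at most $4\tau/\beta$ satisfy

$$\theta\langle u_G-v,x\rangle=\langle y-u_G,x\rangle+\frac{1-\theta}2\langle u_G-u_{G'},x\rangle\le\frac32\beta d_G(h)=\theta d_G(h).$$

This inequality says that $\langle v,x\rangle\ge t(h)$. Averaging over the pairs and using (4.5), we obtain

$$\pi\{h:\langle v,x\rangle<t(h)\}\le\frac{16\tau}{\beta\mu^2}=O_p(n^{-4/5}\log n).$$

For large $n$, the first $n$ coordinates of $v$ give the required point $u$.

**[The case $p=\infty$].** Let $\beta=\mu/(24\sqrt n)$. Fix values $G,G'$. For $h\in E_G\cap E_{G'}$, define $b\in\mathbb R^n$ by $b_j=x_j(u_{G,j}-u_{G',j})$. Call the triple $(h,G,G')$ *exceptional* if $|b|>6\beta d_G(h)$. We claim that

$$\pi\{h:(h,G,G')\text{ is exceptional}\}\le24\tau/\beta. \tag{4.6}$$

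Let $\zeta_1,\dots,\zeta_n$ be independent uniform signs. Define $y^\zeta\in B_\infty^n$ by taking its $j$th coordinate from $u_G$ if $\zeta_j=1$, and from $u_{G'}$ if $\zeta_j=-1$. With $Z=\sum_j\zeta_jb_j$, we have

$$\langle y^\zeta-u_G,x\rangle=\tfrac12\big(Z-\langle u_G-u_{G'},x\rangle\big).$$

Since $\mathbb EZ^4\le3|b|^4$, the Paley–Zygmund inequality and symmetry give $\Pr\{Z\ge|b|/2\}\ge3/32$. Suppose that the triple is exceptional and that $h$ lies outside the set in (4.2). Then $\langle y^\zeta-u_G,x\rangle>\beta d_G(h)$ with probability at least $3/32$. Averaging (4.1) over $\zeta$, we bound the left side of (4.6) by $(1+32/3)\,2\tau/\beta$. This proves the claim.

We now construct $u$ one coordinate at a time. Let $a_j(h)$ be the least real number $r$ with

$$\Pr\nolimits_G\{h\in E_G,\ u_{G,j}\le r\}\ge\mu/2,$$

and put $u_j=\max_{h\in\mathcal H}a_j(h)\in[-1,1]$. Then, for every $h\in\mathcal H$,

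$$\Pr\nolimits_G\{h\in E_G,\ u_{G,j}\le u_j\}\ge\mu/2,\qquad \Pr\nolimits_G\{h\in E_G,\ u_{G,j}\ge u_j\}\ge\mu/2. \tag{4.7}$$

The first inequality is immediate. For the second, let $h_0$ attain the maximum. Then $\Pr_G\{h_0\in E_G,\ u_{G,j}<u_j\}<\mu/2$, and we apply (a) to $h$ and $h_0$.

Suppose that $h\in E_G$ and that $(h,G,G')$ is exceptional with probability at most $\mu/4$ over $G'$. Let $\mathcal G$ be the set of values $G'$ such that $h\in E_{G'}$ and the triple is not exceptional. By (4.7), for each $j$,

$$\mathbb E_{G'}\big[\mathbf 1_{\mathcal G}\,|u_{G',j}-u_{G,j}|\big]\ge\frac\mu4|u_j-u_{G,j}| .$$

Multiply by $|x_j|$ and sum over $j$. Since $\|b\|_1\le\sqrt n\,|b|$, we get

$$\frac\mu4\sum_j|x_j|\,|u_j-u_{G,j}|\le6\sqrt n\,\beta\,d_G(h)=\frac\mu4d_G(h).$$

Hence $\langle u,x\rangle\ge\langle u_G,x\rangle-d_G(h)=t(h)$.

Consequently, if $\langle u,x\rangle<t(h)$, then for every $G$ with $h\in E_G$ the triple is exceptional with probability greater than $\mu/4$ over $G'$. By (a), it is exceptional with probability at least $\mu^2/4$ over $(G,G')$. So (4.6) yields

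$$\pi\{h:\langle u,x\rangle<t(h)\}\le\frac{96\tau}{\beta\mu^2}=O(n^{-1/5}\log n).$$

This is at most $1/2$ for large $n$, and the proof is complete. □

## 5 Sharpness of the Bound

In this section we show that Theorem 4.1 cannot be improved beyond its constant. For interval uncertainty there is a small explicit example.

**Theorem 5.1.** *(interval uncertainty) For all large $n$, there are at most $3n$ labelled points, with uncertainty sets $v_i+B_\infty^n$, such that $P\ge1/7$ and $D=O(\log n/n)$.*

*Proof.* Let $k=n-1$, $b=\lfloor k/2\rfloor$ and $s=\lceil50\log k\rceil$. Index the coordinates by $0,1,\dots,k$. Take $b$ copies of $v_0=(ks/4)e_0$, together with the vectors

$$v_j=-6k\big(\tfrac s2e_0+e_j\big),\qquad j\in[k].$$

Here $\sigma_V(x)=\|x\|_1$. Suppose that $x$ fails on fewer than $b$ of these vectors. Then it does not fail on $v_0$, so $(ks/4)x_0>\|x\|_1$ and $x_0>0$. Also, $x_j<-sx_0/2$ for more than $k/2$ indices $j$. This gives $\|x\|_1>ksx_0/4$, a contradiction.

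To define $\pi$, draw $j_1,\dots,j_s$ independently and uniformly from $[k]$. Put $x_0=1$ and $x_j=k\,\#\{l:j_l=j\}-s$. If $j$ is not drawn, then

$$\langle x,v_j\rangle=3ks>1+2ks\ge\|x\|_1 .$$

So $v_1,\dots,v_k$ contribute at most $s$ in total to (3.1).

Next, fix $u\in B_\infty^n$ and let $\bar u$ be the mean of $u_1,\dots,u_k$. Then $\langle x,u\rangle=u_0+k\sum_l(u_{j_l}-\bar u)$. For $k\ge20$, the inequality $\langle x,v_0-u\rangle\le0$ forces $\sum_l(u_{j_l}-\bar u)\ge s/5$. By Hoeffding's inequality, this has probability at most $\exp(-s/50)\le1/k$. Thus (3.1) holds with $a=s+1$. Lemma 3.1 gives $P\ge b/(2(k+b))\ge1/7$ and $D\le(s+1)/k$. □

For finite $p$, we first show that additional data points can confine the classifier to the cone generated by a mixture, at no cost to that mixture. We say that $x$ *fails strictly* on $v$ if $\langle x,v\rangle<\sigma_V(x)$.

**Lemma 5.1.** *Let $V=-V$ be compact and convex. Let $\mathcal C$ be the convex hull of $x^1,\dots,x^N\in\mathbb R^n$, and assume that $0\notin\mathcal C$. Suppose that every $x\in\mathcal C$ fails strictly on at least $b$ vectors of a finite list. Then the list can be extended by finitely many vectors, on which no $x^l$ fails, so that every $x\in\mathbb R^n$ fails on at least $b$ vectors.*

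*Proof.* Let $\mathcal Z$ be the set of unit vectors that fail strictly on fewer than $b$ vectors of the list. This set is compact. For $z\in\mathcal Z$, the ray $\mathbb R_+z$ is disjoint from $\mathcal C$. Hence there is $v$ with $\langle z,v\rangle\le0$ and $\langle x^l,v\rangle>0$ for all $l$. Subtracting a small multiple of $z$ and scaling, we arrange that $\langle z,v\rangle<0$ and $\langle x^l,v\rangle>\sigma_V(x^l)$ for all $l$.

Finitely many of the open sets $\{x:\langle x,v\rangle<0\}$ cover $\mathcal Z$. Add $b$ copies of each corresponding $v$. The conclusion follows by homogeneity, since $x=0$ fails on every vector. □

**Theorem 5.2.** *There is an absolute constant $c>0$ such that $\rho(B_p^n)\ge cn/\log n$ for all $1<p<\infty$ and all large $n$.*

*Proof.* Let $k=\lfloor n/3\rfloor$, $N=k^2$ and $b=\lfloor k/2\rfloor$. Take $K$ and $g_1,\dots,g_N\in\mathbb R^k$ from Lemma 2.3, and put $r=\sqrt{2/K}$. That lemma gives $|g_l|\le\sqrt2$, together with the following two facts.

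(i) The average of any $K$ distinct vectors $g_l$ has norm at most $r$.

(ii) Every convex combination of fewer than $K/16$ of the $g_l$ has norm at least $2r$.

**[A family of small sets].** Put $k'=\lceil K/16\rceil$ and $s=\lceil k/k'+2\log_2k\rceil+1=O(\log k)$. Form each of the sets $S_1,\dots,S_N\subseteq[k]$ from $s$ uniform draws, all draws being independent. The probability that some $T\subseteq[k]$ with $\#T\le k/2$ contains $k'$ of these sets is at most

$$2^kN^{k'}2^{-sk'}<1 .$$

So we can fix the sets in such a way that every such $T$ contains fewer than $K/16$ of them. Let $\xi^l\in\mathbb R^k$ be the indicator vector of $S_l$.

Choose $\gamma\in(0,1/k)$ so small that $2r(1-k\gamma)-\sqrt2k\gamma\ge\sqrt3r$. For every convex combination $(g,\xi)$ of the pairs $(g_l,\xi^l)$, we then have

$$\#\{j:\xi_j\ge\gamma\}<b\quad\Longrightarrow\quad|g|\ge\sqrt3\,r. \tag{5.1}$$

Indeed, let $T=\{j:\xi_j\ge\gamma\}$. The indices $l$ with $S_l\not\subseteq T$ have total weight at most $\sum_{j\notin T}\xi_j\le k\gamma$, and (ii) applies to the remaining indices.

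**[The mixture].** For small $\theta>0$, define the affine map

$$x(g,\xi)=(\mathbf 1+\theta g,\ \mathbf 1-\theta g,\ \theta^3\xi,\ 0)\in\mathbb R^n,$$

where the last block has $n-3k$ entries. Let $\pi$ be uniform over the points $x^l=x(g_l,\xi^l)$, $l\in[N]$, and let $\mathcal C$ be their convex hull. Let $\nu(x)$ be the mean of the first $2k$ coordinates of $x$. Then $\nu=1$ on $\mathcal C$, so $0\notin\mathcal C$.

With $q=p/(p-1)$, we have $\sigma_V=\|\cdot\|_q$. Taylor's formula gives, uniformly on $\mathcal C$ as $\theta\to0$,

$$\|x(g,\xi)\|_q=(2k)^{1/q}\Big(1+\frac{q-1}{2k}\theta^2|g|^2\Big)+O(\theta^3).$$

Define $v_0$ by

$$\langle x,v_0\rangle=(2k)^{1/q}\Big(1+\frac{q-1}{2k}\theta^2\cdot2r^2\Big)\nu(x).$$

Fix $\theta$ so small that a point $x(g,\xi)\in\mathcal C$ does not fail on $v_0$ when $|g|\le r$, and fails strictly on $v_0$ when $|g|\ge\sqrt3r$.

**[The data].** For $j\in[k]$, define $v_j$ by

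$$\langle x,v_j\rangle=L\big(\gamma\nu(x)-\theta^{-3}x_{2k+j}\big),\qquad\text{where } L>\gamma^{-1}\max_l\|x^l\|_q .$$

Then $x^l$ does not fail on $v_j$ unless $j\in S_l$. Also, $x(g,\xi)\in\mathcal C$ fails strictly on $v_j$ when $\xi_j\ge\gamma$.

Consider the list consisting of $v_1,\dots,v_k$ and $b$ copies of $v_0$. By (5.1), every point of $\mathcal C$ fails strictly on at least $b$ of its members. Extend the list by Lemma 5.1. Now every $x\in\mathbb R^n$ fails on at least $b$ vectors.

It remains to bound the sum in (3.1). The added vectors contribute nothing, and $v_1,\dots,v_k$ contribute at most $s$. Suppose that some $u\in B_p^n$ satisfied $\langle x^l,v_0-u\rangle\le0$ for $K$ indices $l$. The average of these $x^l$ would then fail on $v_0$, which contradicts (i) and the choice of $\theta$. So the copies of $v_0$ contribute at most $bK/N\le1$. Lemma 3.1 now gives $\rho(B_p^n)\ge b/(2(s+1))$. □

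The values $P$ and $D$ are unchanged by an invertible linear change of the features. Combining Theorems 4.1, 5.1 and 5.2, we obtain the main result.

**Corollary 5.1.** *There are absolute constants $c,C>0$ such that, for every $1<p\le\infty$, every $n\ge n_0(p)$ and every invertible $n\times n$ matrix $A$,*

$$c\,\frac n{\log n}\le\rho(AB_p^n)\le C\,\frac n{\log n}.$$

*In particular, this holds for all full-dimensional ellipsoids and boxes centred at the origin.*

**Remark 5.1.** The case $p=1$ is not covered. Also, the examples for finite $p$ use many data points, so $P$ is small in them even though $P/D$ is large. We do not know the order of the largest ratio for the Euclidean ball when $P$ is required to be at least a fixed positive constant.

## 6 Dimension-Free Robust Duality for Log-Concave Data

In this section the data are given by a distribution. We show that log-concavity of the features restores robust duality up to an absolute constant. No assumption is made on the labels, and it suffices to translate each class rigidly.

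**Theorem 6.1.** *Let $(v,w)$ be a random pair in $\mathbb R^n\times\{-1,1\}$ such that $v$ has a log-concave density. Let $V$ be a compact convex set containing $0$, and put*

$$P=\inf_h\ \mathbb E\max_{u\in V}e(h;v+u,w).$$

*Then there exist $u_1,u_{-1}\in V$ such that*

$$\inf_h\ \mathbb E\,e(h;v+u_w,w)\ge P/12 .$$

*Proof.* We may assume that $P>0$ and that the choice $u_1=u_{-1}=0$ does not work. Then some classifier $(x_0,\alpha_0)$ has error less than $P/12$ on the unperturbed data. Put $\tilde w=1$ if $\langle x_0,v\rangle>\alpha_0$, and $\tilde w=-1$ otherwise. Then $\Pr\{w\ne\tilde w\}<P/12$. So every classifier has robust error at least $11P/12$ for the labels $\tilde w$.

For $y=\pm1$, let $\nu_y$ be the restriction of the law of $v$ to $\{\tilde w=y\}$. Each $\nu_y$ has a log-concave density or is zero. Put $\theta=11P/24$ and

$$K_y=\{z:\ \nu_y(H)\ge\theta/\mathrm e\text{ for every closed half-space }H\text{ containing }z\}.$$

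The complement of $K_y$ is a union of open half-spaces, and $K_y$ is bounded because $\nu_y$ is finite. So $K_y$ is compact and convex.

Fix a classifier $h$. The points at which $h$ is not robustly correct for the label $y$ form a set $H_y$, which is a closed half-space, the whole space, or empty. For at least one $y$ we have $\nu_y(H_y)\ge\theta$. By Lemma 2.4, the centroid of the restriction of $\nu_y$ to $H_y$ then lies in $K_y\cap H_y$. Thus no classifier is robustly correct on both $K_1$ and $K_{-1}$.

The two constant classifiers show that both sets are nonempty. The separation theorem then shows that $K_1+V$ meets $K_{-1}+V$. Choose $z_y\in K_y$ and $u_y\in V$ with

$$z_1+u_1=z_{-1}+u_{-1}.$$

Every classifier $h$ misclassifies this common point for at least one label $y$. For that label, the set $\{z:e(h;z+u_y,y)=1\}$ is a closed half-space or the whole space, and it contains $z_y$. So its $\nu_y$-measure is at least $\theta/\mathrm e$. Returning to the labels $w$, we obtain

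$$\mathbb E\,e(h;v+u_w,w)\ge\frac{11P}{24\,\mathrm e}-\frac P{12}\ge\frac P{12}.$$

□

## Appendix: Two Auxiliary Proofs

*Proof of Lemma 2.2.* Take independent copies $K_1,\dots,K_{M+1}$ of $K$. Call $j$ *critical* if $\bigcap_{l\ne j}K_l$ is nonempty and its point $h_j$ of least norm lies outside $K_j$. By independence,

$$\Pr\{M+1\text{ is critical}\}\ge\eta\,\Pr\{K_1\cap\dots\cap K_M\ne\emptyset\}.$$

By symmetry, it suffices to show that at most $d+1$ indices are critical.

Let $j_0$ be a critical index for which $|h_{j_0}|$ is largest, and let $B$ be the closed ball of radius $|h_{j_0}|$ about the origin. By uniqueness of the point of least norm, the only point of $B$ in $\bigcap_{l\ne j_0}K_l$ is $h_{j_0}$. Hence $B,K_1,\dots,K_{M+1}$ have no common point. By Helly's theorem, some subfamily of at most $d+1$ of these sets has no common point. For each critical $j$, this subfamily must include $K_j$, because $h_j$ lies in all the other sets. □

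**Proposition A.1.** *Let $1<p<\infty$ and $\phi(s,t)=|s|^p+|t|^p-2|(s+t)/2|^p$. There is $C_p$ such that*

$$\phi(s,2t-s)\le C_p\,\phi(s,t)\qquad\text{for all }s,t\in\mathbb R .$$

*Summing over the coordinates gives (4.4).*

*Proof.* Both sides vanish when $s=t$. By homogeneity, it suffices to bound the ratio $\phi(s,2t-s)/\phi(s,t)$ on the unit circle. Off the diagonal, the ratio is continuous, because $\phi(s,t)>0$ there by strict convexity. At the two diagonal points of the circle we have $s=t\ne0$, and $|\cdot|^p$ has a continuous positive second derivative nearby. Taylor's formula shows that the ratio tends to $4$ at these points. So it extends continuously to the circle and is bounded. □
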